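\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title[The optimal conditioning exponent]{The Optimal Conditioning Exponent in the Entropy Power Inequality for Log-Supermodular Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Madiman, Melbourne and Roberto proved an entropy power inequality for $n$ random vectors in $\R^d$ with a log-supermodular joint density, in which each summand is conditioned on all the others. We determine how much of this conditioning can be removed when a constant factor is allowed. Assuming finite second moments and finite entropy, each conditional entropy power can be replaced by its geometric mean with the unconditional one, the latter receiving weight $1/\min(n,d)$, at the cost of a factor depending only on $n$. Explicit examples show that no larger weight in $[0,1]$ is possible, whatever the constant. For two summands and $d\ge2$, this identifies within a universal factor the least entropy power of the sum, given the two marginal entropies and the mutual information.
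\end{abstract}

\maketitle

\section{Introduction}

Write $h(X)=-\int f\log f$ for the entropy of a random vector $X$ with density $f$ on $\R^d$, and $N(X)=e^{2h(X)/d}$ for its entropy power. The entropy power inequality (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} asserts that $N(X+Y)\ge N(X)+N(Y)$ when $X$ and $Y$ are independent.

Versions for dependent summands were given by Takano \cite{Tak96}, Johnson \cite{Joh04} and Rioul \cite{Rio11}, under hypotheses on the evolution of the joint law along the heat flow. Johnson's version introduced the conditional entropy powers $N(X|Y)=e^{2h(X|Y)/d}$. Madiman, Melbourne and Roberto \cite{MMR} then found a hypothesis on the density alone. If $X_1,\dots,X_n$ are $\R^d$-valued with a log-supermodular joint density, their Corollary 5.5 gives
\begin{equation}\label{eq:MMR}
N(X_1+\dots+X_n)\ge\sum_{i=1}^n N(X_i|X_{-i}),\qquad X_{-i}:=(X_j)_{j\ne i}.
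\end{equation}

Since $h(X_i|X_{-i})=h(X_i)-I(X_i;X_{-i})$, inequality \eqref{eq:MMR} charges each summand the whole of its mutual information with the others. The right side therefore collapses under strong dependence, even though the dependence is positive. Our aim is to find out what fraction of this charge is necessary. The answer is $1-1/\min(n,d)$.

Call $(X_1,\dots,X_n)$ \emph{admissible} if it has a log-supermodular density on $(\R^d)^n$, finite second moments and finite entropy. Throughout,
\[
n\ge2,\qquad S:=X_1+\dots+X_n,\qquad m:=\min(n,d).
\]

\begin{thm}\label{thm:lower}
If $(X_1,\dots,X_n)$ is admissible, then for every $i$,
\[
h(S)\ge h(X_i)-\Big(1-\frac1m\Big)I(X_i;X_{-i})-\gamma d,
\qquad \gamma:=\log(4n)+\frac32+\frac{2n+13}{m}.
\]
\end{thm}

Note that $\gamma$ is bounded by a function of $n$ alone. The next result shows that the bound is attained, up to the value of $\gamma$, at every level of dependence.

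\begin{thm}\label{thm:upper}
Let $d\ge2$. For every $t\ge0$ there is an admissible $(X_1,\dots,X_n)$ with $I(X_1;X_{-1})=t$ and
\[
h(S)\le h(X_1)-\Big(1-\frac1m\Big)t+\log m+d\log n .
\]
\end{thm}

Together they settle how far \eqref{eq:MMR} can be moved towards the unconditional EPI.

\begin{coro}\label{cor:exponent}
Fix $n$, $d$ and $\theta\in[0,1]$. There is a constant $c>0$ such that
\[
N(S)\ge c\sum_{i=1}^n N(X_i)^{\theta}\,N(X_i|X_{-i})^{1-\theta}
\]
for all admissible $(X_1,\dots,X_n)$ if and only if $\theta\le1/\min(n,d)$. In that range $c$ can be chosen to depend only on $n$.
\end{coro}

So the exponent $\theta=0$ in \eqref{eq:MMR} is not optimal for any given $n$ and $d$, but it is the only one that works for all of them. For two summands we can say more.

\begin{coro}\label{cor:two}
Let $d\ge2$, $a,b>0$ and $t\ge0$. Over all admissible pairs $(X,Y)$ with $N(X)=a$, $N(Y)=b$ and $I(X;Y)=t$,
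\[
e^{-25}\,e^{-t/d}(a+b)\le\inf N(X+Y)\le4\,e^{-t/d}(a+b).
\]
\end{coro}

In this notation \eqref{eq:MMR} reads $N(X+Y)\ge e^{-2t/d}(a+b)$. Thus the true cost of dependence is, up to a universal factor, the square root of the cost in \cite{MMR}. No lower bound in terms of $h(X)$, $h(Y)$ and $h(X,Y)$ can improve on Corollary \ref{cor:two} by more than a universal factor. We have not optimized constants, and \eqref{eq:MMR} remains the better bound when the mutual information per coordinate is small.

Our proof does not use Fisher information. It shows that the information shared by two blocks of a log-supermodular vector is captured, up to an error linear in the dimension, by rounding the coordinates of one block.

\begin{thm}\label{thm:common}
Let $(V,W)\in\R^d\times\R^r$ have a log-supermodular density which, together with all its marginals, is positive and continuous. There are $d$ locally finite partitions of $\R$ into intervals such that, if $K_k$ indexes the interval of the $k$-th partition containing $V_k$ and $K=(K_1,\dots,K_d)$, then
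\[
H(K|W)\le\tfrac32d,\qquad I(V;W|K)\le15d+2r .
\]
\end{thm}

The paper is organized as follows. Section \ref{sec:notn} collects the facts about log-supermodularity that we need. Theorem \ref{thm:common} is proved in Section \ref{sec:common}, and Theorem \ref{thm:lower} is deduced from it in Section \ref{sec:epi}. Section \ref{sec:ex} contains the examples and the proofs of the corollaries. Section \ref{sec:final} compares the results with earlier work.

\section{Notation and definitions}\label{sec:notn}

Logarithms are natural. We write $H$ for discrete entropy, $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The coordinates of $X_i$ are $X_{i,1},\dots,X_{i,d}$. Vectors are ordered coordinatewise, monotonicity is meant in the weak sense, and a \emph{box} is a product of intervals. A \emph{quantization} of a real random variable is the index of the interval containing it, in a given locally finite partition of $\R$ into intervals (its \emph{cells}).

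A density $p\ge0$ is \emph{log-supermodular} if
\[
p(x)p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y,
\]
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We call a density \emph{regular} if it and all its marginals are positive and continuous. The following facts are classical; see Karlin and Rinott \cite{KR80}.

\begin{itemize}
\item[(P1)] Log-supermodularity is preserved by taking marginals, by conditioning on the values of some coordinates, and by conditioning on a box.
\item[(P2)] (FKG inequality.) Under a log-supermodular density, $\E[fg]\ge\E f\,\E g$ for nonnegative increasing $f,g$. The inequality is reversed if $f$ is decreasing and $g$ is increasing.
\item[(P3)] If $(V,W)$ has a positive log-supermodular density and $v\le v'$, then $p(w|v')/p(w|v)$ is increasing in $w$. Consequently $\E[f(W)|V=v]$ is increasing in $v$ for bounded increasing $f$.
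\item[(P4)] Log-supermodularity is preserved by convolution with an isotropic Gaussian density (\cite[Proposition 3.7]{KR80}; see also \cite{MMR2}).
\end{itemize}

It suffices to prove Theorem \ref{thm:lower} for regular densities. Indeed, for an admissible vector, $h(X_i)$, $h(X_{-i})$ and $h(S)$ are bounded above by the moment assumption. They are then finite, because $h(X_i)+h(X_{-i})\ge h(X_1,\dots,X_n)$ and $h(S)\ge h(X_i|X_{-i})$. Adding independent $N(0,\varepsilon)$ noise to every coordinate gives an admissible vector with a regular density, by (P4). As $\varepsilon\to0$, these three entropies and the joint entropy converge to their original values: independent noise cannot decrease entropy, and entropy is upper semicontinuous under weak convergence with bounded second moments \cite[Lemma 10]{AC}.

\section{Common information for log-supermodular densities}\label{sec:common}

We begin with the case where the first block is a single real variable. The cells will have unit length for the Bhattacharyya distance between conditional laws, which the FKG inequality makes superadditive.

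\begin{lem}\label{lem:scalar}
Let $(Z,W)\in\R\times\R^r$ have a regular log-supermodular density. Then $Z$ has a quantization $K$ with $H(K|W)\le3/2$ and $I(Z;W|K)\le4$.
\end{lem}

\begin{proof}
Let $p_z$ be the density of $W$ given $Z=z$, and put $A(f,g)=\int\sqrt{fg}$. Suppose that $f$ is a mixture of the $p_z$ with $z\le t$, and $g$ is a mixture of the $p_z$ with $z\ge t$. By (P3), $f/p_t$ is decreasing and $g/p_t$ is increasing. Applying (P2) under $p_t$ to their square roots gives
\begin{equation}\label{eq:affinity}
A(f,g)\le A(f,p_t)\,A(p_t,g).
\end{equation}
In particular $\delta(a,b):=-\log A(p_a,p_b)\ge0$ satisfies
\begin{equation}\label{eq:super}
\delta(a,c)\ge\delta(a,b)+\delta(b,c),\qquad a\le b\le c .
\end{equation}
The function $\delta$ is finite, vanishes on the diagonal, and is continuous by Scheff\'e's lemma.

Set $t_0=0$. For $j\ge0$, let $t_{j+1}$ be the first $t>t_j$ with $\delta(t_j,t)=1$; if there is none, put $t_{j+1}=+\infty$ and stop. Define $t_{-1},t_{-2},\dots$ in the same way to the left. By continuity these points have no finite accumulation point. Let $K=j$ when $t_j\le Z<t_{j+1}$. By \eqref{eq:super}, $\delta(a,b)\le1$ whenever $a$ and $b$ lie in the same cell.

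Let $\omega_j=\PP(K=j)$, and let $f_j$ be the density of $W$ given $K=j$. For $i<j$, using \eqref{eq:affinity} at $t_{i+1},\dots,t_j$ in turn gives $A(f_i,f_j)\le e^{-(j-i-1)}$. By Jensen's inequality, a probability vector $(q_j)$ has entropy at most $\log(\sum_j\sqrt{q_j})^2$. Applying this to the law of $K$ given $W$, and then Jensen's inequality again, we get
\begin{align*}
H(K|W)&\le\log\sum_{i,j}\sqrt{\omega_i\omega_j}\,A(f_i,f_j)
\le\log\sum_{i,j}\frac{\omega_i+\omega_j}{2}A(f_i,f_j)\\
&\le\log\Big(1+\frac{2}{1-e^{-1}}\Big)<\frac32 .
\end{align*}

For the second bound, condition on $K=j$. For $l\ge0$, let $\mathcal D_l$ be the partition of the cell into $2^l$ intervals of equal probability. For $J\in\mathcal D_l$ put $\delta(J)=\sup_{a,b\in J}\delta(a,b)$. Then \eqref{eq:super} gives $\sum_{J\in\mathcal D_l}\delta(J)\le1$.

Let $f$ and $g$ be the densities of $W$ given that $Z$ lies in the left and the right half of $J$ in $\mathcal D_{l+1}$. Since $A$ is jointly concave, $A(f,g)\ge e^{-\delta(J)}$. Relative entropy is at most the $\chi^2$ divergence. So, given $Z\in J$, the mutual information between $W$ and the half containing $Z$ is at most
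\[
\frac12\int\frac{(f-g)^2}{f+g}\le\int\big(\sqrt f-\sqrt g\big)^2=2\big(1-A(f,g)\big)\le2\delta(J).
\]
The partitions $\mathcal D_l$ generate the Borel sets of the cell, so the chain rule yields
\[
I(Z;W|K=j)\le\sum_{l\ge0}2^{-l}\sum_{J\in\mathcal D_l}2\delta(J)\le4 .\qedhere
\]
\end{proof}

The next proposition passes from separate coordinates to the whole vector. The chain rule does not do this, since it would condition each coordinate on the preceding ones.

\begin{prop}\label{prop:vector}
Let $(V,W)\in\R^d\times\R^r$ have a regular log-supermodular density. Let $K_k$ be any quantization of $V_k$, and $K=(K_1,\dots,K_d)$. Then
\[
I(V;W|K)\le2r+\sum_{k=1}^d\Big(2H(K_k|W)+\tfrac32I(V_k;W|K_k)+6\Big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: comparison of conditional densities.} Let $f_j(v,w)$ and $F_j(v,w)$ be the density and the distribution function of $W_j$ at $w_j$, given $V=v$ and $(W_l)_{l<j}=(w_l)_{l<j}$. Put
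\[
\Phi(v,w)=\prod_{j=1}^rF_j(v,w).
\]
By (P1) and (P3), $\Phi$ is decreasing in $v$, and for $v\le b$ the ratio $f_j(b,w)/f_j(v,w)$ is increasing in $w_j$. Integrating over the values of the $j$-th variable below $w_j$, the latter property gives
\[
F_j(b,w)\le F_j(v,w)\,\frac{f_j(b,w)}{f_j(v,w)}\le\frac{f_j(b,w)}{f_j(v,w)} .
\]
Taking the product over $j$, we obtain
\begin{equation}\label{eq:compare}
p(w|b)\ge\Phi(b,w)\,p(w|v),\qquad v\le b .
\end{equation}

The variables $F_j(V,W)$, $1\le j\le r$, are independent and uniform on $(0,1)$. Hence $\Psi(w):=\E[\Phi(V,w)^{-1/2}|W=w]$ satisfies $\E\Psi(W)=2^r$. Write $G_k(s,w)=\PP(V_k\ge s|W=w)$. Monotonicity of $\Phi$, followed by (P2), gives for all $b$ and $w$
\begin{equation}\label{eq:tail}
\Psi(w)\ge\Phi(b,w)^{-1/2}\,\PP(V\ge b|W=w)\ge\Phi(b,w)^{-1/2}\prod_{k=1}^dG_k(b_k,w).
\end{equation}

\emph{Step 2: a random box above $V$.} Let $\nu_k$ be the law of $V_k$ given $K_k$, and $\pi_k$ its law given $(K_k,W)$. These random measures have positive densities on the cell containing $V_k$. Given $(K_k,W)$, the variable $U_k=\pi_k((V_k,\infty))$ is uniform on $(0,1)$. Define $B_k>V_k$, in the same cell, by $\pi_k((B_k,\infty))=U_k/2$, and let $B=(B_1,\dots,B_d)$.

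For each value of $K$, the function
\[
q_K(w)=\int p(w|b)\,\nu_1(db_1)\cdots\nu_d(db_d)
\]
is a probability density. Restricting the integral to $V\le b\le B$ and using \eqref{eq:compare} and the monotonicity of $\Phi$, we find
\[
q_K(W)\ge p(W|V)\,\Phi(B,W)\prod_{k=1}^d\nu_k([V_k,B_k]).
\]
Replacing the law of $W$ given $K$ by $q_K$ in the definition of $I(V;W|K)$ can only increase it. Therefore
\begin{equation}\label{eq:split}
I(V;W|K)\le\E\log\frac{p(W|V)}{q_K(W)}\le\E\log\frac1{\Phi(B,W)}+\sum_{k=1}^d\E\log\frac1{\nu_k([V_k,B_k])}.
\end{equation}

\emph{Step 3: the two terms.} We have $G_k(B_k,W)\ge\pi^*_kU_k/2$, where $\pi_k^*$ is the conditional probability, given $W$, of the cell containing $V_k$. Also $\E\log(1/\pi_k^*)=H(K_k|W)$, $\E\log(1/U_k)=1$ and $\E\log\Psi(W)\le r\log2$. So \eqref{eq:tail} gives
\begin{equation}\label{eq:first}
\E\log\frac1{\Phi(B,W)}\le2r\log2+2\sum_{k=1}^d\big(H(K_k|W)+1+\log2\big).
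\end{equation}

For the remaining terms, fix $k$ and condition on $(K_k,W)$. Let $g=d\pi_k/d\nu_k$. For $s\in(0,1)$, let $\psi(s)$ be the value of $\log^+g$ at the point whose upper tail under $\pi_k$ equals $s$. The interval $[V_k,B_k]$ has $\pi_k$-measure $U_k/2$, and its $\nu_k$-measure is the integral of $1/g$ over it with respect to $\pi_k$. By Jensen's inequality,
\[
\log\frac1{\nu_k([V_k,B_k])}\le\log\frac2{U_k}+\frac2{U_k}\int_{U_k/2}^{U_k}\psi(s)\,ds .
\]
The average of the last term over $U_k$ is
\[
\int_0^1\psi(s)\int_s^{\min(2s,1)}\frac{2\,du}{u}\,ds\le2\log2\int\log^+g\,d\pi_k\le2\log2\,\big(D(\pi_k\|\nu_k)+e^{-1}\big),
\]
where we used $-g\log g\le e^{-1}$. Averaging over $(K_k,W)$ gives
\begin{equation}\label{eq:second}
\E\log\frac1{\nu_k([V_k,B_k])}\le1+\log2+2\log2\,\big(I(V_k;W|K_k)+e^{-1}\big).
\end{equation}
Insert \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:split}. Since $2\log2<3/2$ and $3(1+\log2)+2e^{-1}\log2<6$, the claim follows.
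\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
Choose $K_k$ by applying Lemma \ref{lem:scalar} to $(V_k,W)$. Then
\[
H(K|W)\le\sum_kH(K_k|W)\le\tfrac32d,
\]
and Proposition \ref{prop:vector} gives $I(V;W|K)\le2r+(3+6+6)d$.
\end{proof}

\section{Entropy power inequality with partial conditioning}\label{sec:epi}

We will reveal the coordinates of the summands one column $(X_{1,k},\dots,X_{n,k})$ at a time, each to a finite precision. The precision is chosen so that $S_k$ carries almost all the new entropy of $K_k$, while revealing the column costs at most about $n$ times that entropy. The following lemma describes one step.

\begin{lem}\label{lem:column}
Let $(Z_1,\dots,Z_n)$ have a positive log-supermodular density on $\R^n$, and let $T=Z_1+\dots+Z_n$. Let $K$ be a quantization of $Z_1$ with $H(K)<\infty$. There is a discrete function $Q$ of $(K,Z_2,\dots,Z_n)$, which determines $K$ and whose level sets in $\R^n$ are boxes, such that
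\[
H(Q)\le nH(K)+(n-1)\log2,\qquad I(Q;T)\ge H(K)-\log(2n).
\]
\end{lem}

\begin{proof}
We first record a telescoping inequality. Let $(Z,R)$ have a positive log-supermodular density, with $Z$ real and $R$ a possibly empty vector. Let $[s_l,s_{l+1})$ be consecutive cells partitioning $\R$, and let $\E_l$ denote expectation given that $Z$ lies in the $l$-th cell. If $g(s,\rho)\in[0,1]$ is increasing in all its arguments, with $s=\pm\infty$ allowed, then
\begin{equation}\label{eq:tele}
\sum_l\E_l\big[g(s_{l+1},R)-g(s_l,R)\big]\le1 .
\end{equation}
Indeed, (P3) gives $\E_l\,g(s_{l+1},R)\le\E_{l+1}\,g(s_{l+1},R)$, so every finite sum over consecutive $l$ is at most $1$.

Now let $\omega_j=\PP(K=j)$ and $M_j=\lceil1/\omega_j\rceil\le2/\omega_j$. On the event $K=j$, for each $i\ge2$, divide $\R$ into $M_j$ intervals that are equally likely to contain $Z_i$ given $K=j$. Let $L_i$ index the one that does, and put $Q=(K,L_2,\dots,L_n)$. Then
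\[
H(Q|K)\le(n-1)\sum_j\omega_j\log M_j\le(n-1)\big(H(K)+\log2\big),
\]
which is the first assertion.

Let $u(z)=\PP(T\le z_1+\dots+z_n)$. Extend $u$ to an increasing function on $[-\infty,\infty]^n$ by setting $u(z)=0$ if some $z_i=-\infty$, and otherwise $u(z)=1$ if some $z_i=+\infty$. Let $a$ and $b$ be the lower and upper corners of the box specified by $Q$, and set $\Delta=u(b)-u(a)$. Given $Q$, the variable $T$ is confined to an interval of unconditional probability $\Delta$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:osc}
I(Q;T)\ge\E\log\frac1\Delta\ge H(K)-\log\E\frac{\Delta}{\omega_K}.
\end{equation}
Let a prime denote deletion of the first coordinate. Since $a'\le Z'\le b'$,
\[
\Delta\le\big[u(b_1,Z')-u(a_1,Z')\big]+\big[u(b_1,b')-u(b_1,a')\big]+\big[u(a_1,b')-u(a_1,a')\big].
\]
By \eqref{eq:tele} with $Z=Z_1$ and $R=Z'$, the first bracket contributes at most $1$ to $\E[\Delta/\omega_K]$.

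For the other two brackets, condition on $K=j$. Then $a_1$ and $b_1$ are constants, $Z'$ has a positive log-supermodular density, and $a_i$, $b_i$ are increasing functions of $Z_i$ for $i\ge2$. Pass from $a'$ to $b'$ one coordinate at a time. The increment in coordinate $i$ has the form $g(b_i,R)-g(a_i,R)$, with $R=(Z_l)_{l\ne1,i}$ and $g$ increasing with values in $[0,1]$. The $M_j$ cells of $Z_i$ are equally likely, so by \eqref{eq:tele} this increment has conditional expectation at most $1/M_j\le\omega_j$. Each of the two brackets therefore contributes at most $n-1$ to $\E[\Delta/\omega_K]$.

We conclude that $\E[\Delta/\omega_K]\le2n-1$, and \eqref{eq:osc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $i=1$ and, by Section \ref{sec:notn}, assume that the density is regular. Write $V=X_1$ and $W=X_{-1}$, so that $r=(n-1)d$. Let $K$ be given by Theorem \ref{thm:common}. Then $H(K)\le I(V;W)+H(K|W)<\infty$, and
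\begin{equation}\label{eq:HK}
H(K)\ge I(K;W)=I(V;W)-I(V;W|K)\ge I(V;W)-(2n+13)d .
\end{equation}
Relabel the $d$ coordinates so that $H(K_1)=\max_kH(K_k)$.

We construct $Q_1,\dots,Q_d$ recursively, writing $Q_{<k}=(Q_1,\dots,Q_{k-1})$. Each value of $Q_{<k}$ restricts the first $k-1$ columns to a box. By (P1), the conditional density of the column $(X_{1,k},\dots,X_{n,k})$ given that value is positive and log-supermodular on $\R^n$. Let $Q_k$ be obtained by applying Lemma \ref{lem:column} to this conditional law and the quantization $K_k$. The vector $Q=(Q_1,\dots,Q_d)$ is a function of $(K,W)$ and determines $K$.

Set $\Sigma=\sum_kH(K_k|Q_{<k})$. The first assertion of the lemma gives
\[
H(K)\le H(Q)=\sum_{k=1}^dH(Q_k|Q_{<k})\le n\Sigma+(n-1)d\log2 .
\]
We also have $\Sigma\ge H(K_1)\ge H(K)/d$. These two bounds together show that
\[
\Sigma\ge\frac{H(K)}{m}-d\log2 .
\]
The second assertion of the lemma now gives
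\[
I(Q;S)\ge\sum_{k=1}^dI(Q_k;S_k|Q_{<k})\ge\Sigma-d\log(2n)\ge\frac{H(K)}m-d\log(4n).
\]
On the other hand,
\[
I(Q;S)\le I(K,W;S)\le I(W;S)+H(K|W)\le I(W;S)+\tfrac32d .
\]
Combining the last two displays with \eqref{eq:HK}, we obtain $I(W;S)\ge I(V;W)/m-\gamma d$. Finally,
\[
I(W;S)=h(S)-h(V|W)=h(S)-h(V)+I(V;W),
\]
and the theorem follows.
\end{proof}

\section{Optimality of the exponent}\label{sec:ex}

In the examples, $m$ of the summands hold the same $m$ integers in cyclically shifted positions. The sum then retains only their total.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The geometric law on $\{0,1,\dots\}$ with mean $\mu$ has entropy
\[
\eta(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu,
\]
and it maximizes entropy among laws on this set with that mean. Choose $\mu\ge0$ with $\eta(\mu)=t/m$. Let $\xi_j$, $j\in\mathbb Z/m\mathbb Z$, be independent with this law. Since $\eta'(\mu)=\log(1+1/\mu)\le1/\mu$, the total $\Xi=\sum_j\xi_j$ satisfies
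\[
H(\Xi)\le\eta(m\mu)\le t/m+\log m .
\]
Let $U_{i,k}$ be further independent variables, uniform on $[0,1)$. Fix $\beta_1=1$ and $\beta_2,\dots,\beta_n\in(0,1]$, and set
\[
X_{i,k}=\begin{cases}\xi_{i+k}+\beta_iU_{i,k},& i\le m\text{ and }k\le m,\\ \beta_iU_{i,k},&\text{otherwise.}\end{cases}
\]

The coordinates split into independent groups: one for each $\xi_j$, and singletons. The density of the group built from $\xi_j$ is constant on each of a sequence of boxes and zero elsewhere. Every point of one box lies below every point of the next. Two points of the support are thus either comparable or in the same box, so this density is log-supermodular. Products of log-supermodular functions of disjoint sets of variables are log-supermodular. The second moments and the entropy are finite, so the vector is admissible.

Each of $X_1,\dots,X_m$ determines all the $\xi_j$, and the summands are independent given the $\xi_j$. As $m\ge2$, it follows that
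\[
I(X_1;X_{-1})=t,\qquad h(X_i)=t+d\log\beta_i\quad(i\le m).
\]
Given $\Xi$, the sum $S$ lies in a cube of side $\sum_i\beta_i$. Hence
\begin{equation}\label{eq:example}
h(S)\le H(\Xi)+d\log\sum_i\beta_i\le h(X_1)-\Big(1-\frac1m\Big)t+\log m+d\log\sum_i\beta_i .
\end{equation}
Since $\sum_i\beta_i\le n$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
The $i$-th term of the sum equals
\[
N(X_i)\exp\big(-2(1-\theta)I(X_i;X_{-i})/d\big),
\]
which is increasing in $\theta$. For $\theta\le1/m$, Theorem \ref{thm:lower} bounds each term by $e^{2\gamma}N(S)$. So we may take $c=e^{-2\gamma_n}/n$, where $\gamma_n=\log(4n)+2n+15\ge\gamma$.

If $1/m<\theta\le1$, then $d\ge2$. In the examples of Theorem \ref{thm:upper}, the ratio of $N(S)$ to the first term is at most $m^{2/d}n^2e^{-2(\theta-1/m)t/d}$, and this tends to $0$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
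Here $n=m=2$ and $\gamma=10+\log8$. Theorem \ref{thm:lower} gives
\[
N(X+Y)\ge e^{-2\gamma}e^{-t/d}\max(a,b),
\]
and $e^{-2\gamma}/2>e^{-25}$.

For the upper bound, assume $b\le a$ and take $\beta_2=\sqrt{b/a}$ in the construction above. Multiply both summands by a common factor so that $N(X_1)=a$. Then $N(X_2)=b$, and \eqref{eq:example} gives
\[
N(X_1+X_2)\le2^{2/d}(1+\beta_2)^2e^{-t/d}a\le4e^{-t/d}(a+b).\qedhere
\]
\end{proof}

\begin{remark}
The exponent cannot be improved by assuming smoothness or log-concavity. In the construction above, take the $\xi_j$ standard Gaussian, and replace every $\beta_iU_{i,k}$ by an independent $N(0,\varepsilon^2)$ variable. The joint density of the $\xi_j$ and the $X_{i,k}$ is log-supermodular, so by (P1) we get an admissible Gaussian vector. For fixed $n,d\ge2$ and $\varepsilon\to0$, up to bounded terms,
\[
h(X_1)=(d-m)\log\varepsilon,\qquad I(X_1;X_{-1})=m\log(1/\varepsilon),\qquad h(S)=(d-1)\log\varepsilon .
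\]
Thus $h(S)=h(X_1)-(1-1/m)I(X_1;X_{-1})+O(1)$.
\end{remark}

\begin{remark}
Log-supermodularity cannot be weakened to association, that is, to the conclusion of the FKG inequality. Let $X$ and $G$ be independent standard Gaussian vectors in $\R^d$, $d\ge3$, and let $Y_k=\sum_{l\ne k}X_l+\varepsilon G_k$. All coordinates of $(X,Y)$ are increasing functions of independent variables, so they are associated. As $\varepsilon\to0$,
\[
I(X;Y)=d\log(1/\varepsilon)+O(1),\qquad h(X+Y)=h(X)-(1-1/d)I(X;Y)+O(1).
\]
The coefficient $1-1/d$ exceeds the coefficient $1/2$ of Theorem \ref{thm:lower}.
\end{remark}

\section{Final remarks and comments on the existing literature}\label{sec:final}

\subsection{Comparison with the semigroup method}
The estimates of \cite{MMR} already give the exponent of Corollary \ref{cor:two} when the two entropies are equal. That paper shows that the off-diagonal entries of the Fisher information matrix of a log-supermodular vector stay nonpositive along the Ornstein--Uhlenbeck flow. Its inequality (8) then bounds the Fisher information of $S/\sqrt n$ by $1/n$ times the joint Fisher information. Integrating along the flow gives
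\[
h(S/\sqrt n)\ge\frac1n\,h(X_1,\dots,X_n),
\]
an inequality that Hao and Jog \cite{HJ18} obtained under a symmetry assumption instead. For two summands it reads
\[
N(X+Y)\ge2e^{-I(X;Y)/d}\sqrt{N(X)N(Y)} .
\]
This bound degenerates as $N(Y)/N(X)\to0$, whereas Theorem \ref{thm:lower} places no restriction on the entropies of the other summands. It does show that $e^{-25}$ in Corollary \ref{cor:two} can be replaced by $1$ when $a=b$. We do not know whether this is so for all $a$ and $b$, or whether the constant in Corollary \ref{cor:exponent} can be taken independent of $n$.

\subsection{Information constraints and common information}
Aras and Courtade \cite[Corollary 3]{AC} give a sharp lower bound on the largest value of $N(X+Y)$ over couplings with fixed marginals and $I(X;Y)\le t$. Corollary \ref{cor:two} concerns the smallest value, within the log-supermodular class.

For general distributions, mutual information need not be captured by any variable that both parties can nearly compute, as G\'acs and K\"orner \cite{GK73} showed. The closest precedent we know for Theorem \ref{thm:common} is due to Li and El Gamal \cite{LEG}. For a log-concave pair of real variables, they use a dyadic decomposition to construct a discrete variable that makes the pair conditionally independent and whose entropy exceeds the mutual information by at most a constant. Our variable gives only approximate conditional independence. It is, however, a coordinatewise function of one block, and conditioning on it preserves log-supermodularity, as conditioning on any box does.

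Finally, the count of $n$ units spent for each unit gained in Section \ref{sec:epi} is modelled on the greedy argument that bounds the rate of a locally recoverable code \cite{GHSY}.

\end{document}
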